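# Finite-Time Control of Neuron Growth under Input Delay from Every Initial State That Survives the Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** An injured axon regrows only if enough tubulin reaches its tip. This process is modeled by a reaction-advection-diffusion Partial Differential Equation (PDE) whose moving boundary obeys nonlinear Ordinary Differential Equations (ODE). The known controllers give local exponential convergence, and the one that compensates an input delay also restricts the physical constants. This work removes both limitations and obtains convergence in finite time. We assume full-state measurement, known parameters, a known constant delay $D_e$, and an input that is unrestricted in sign and size. Two nonlinear sampled-data predictor laws are designed. For any chosen $h>0$, the first reaches the target exactly by time $D_e+h$, from every initial condition whose solution exists on $[0,D_e]$. The second keeps the concentration positive and reaches the target in finite time, from every initial condition whose solution exists and is positive on $[0,D_e]$. Far from the target, it may retract the axon before regrowing it. No controller can enlarge either set of initial conditions. Both closed loops are Lyapunov stable in the $H^1$-norm and tolerate small measurement and actuation errors.

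## 1. Introduction

Recovery from a spinal cord injury requires damaged axons to grow back to their targets. Therapies such as Chondroitinase ABC are designed to encourage this growth (Bradbury and Carter, 2011). Since the axon has to stop at a particular place, the task is one of regulation.

An axon lengthens when tubulin polymerizes in the growth cone at its tip. Tubulin is made in the soma and is partly degraded on its way to the cone. Any intervention at the soma therefore acts indirectly, and the biochemistry of the intervention adds a delay.

Continuum models of this process were developed by McLean et al. (2004) and Diehl et al. (2014). In the latter, a parabolic PDE describes the tubulin along the axon, and two ODEs describe the cone concentration and the axon length.

Feedback control of this model began with the backstepping design of Demir et al. (2021). It was extended to output feedback (Demir et al., 2022a, 2024a) and to event-triggered actuation (Demir et al., 2023, 2024b). The closest work to ours is Demir et al. (2022b), which compensates an input delay. Its main theorem gives local exponential stability in $H^1$ if $a\le D/(4\bar l)$, where $a$ is the transport velocity, $D$ is the diffusivity, and $\bar l$ exceeds the target length. With the constants tabulated in Demir et al. (2023), this limits the target to less than $250\,\mu$m. To our knowledge, all stabilization results for the axon model are local. Nonlocal results exist for the Stefan problem, including input delay (Koga et al., 2020) and second-order interface dynamics (Koga and Krstic, 2026). They use sign conditions that make the interface monotone, whereas an axon can move in both directions.

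Our design draws on several known ideas. Series solutions with a prescribed free boundary go back at least to Hill (1967). Dunbar et al. (2003), Colle et al. (2023) and Koga and Krstic (2026) used such series to control Stefan problems. Martin et al. (2014) steer the heat equation to rest by first letting it smooth the state and then cutting off a flat output with a Gevrey function. Our proof of time analyticity uses the parameter trick of Angenent (1990). Slow motion along steady states comes from Coron and Trélat (2004), and Pighin and Zuazua (2018) used dissipation and chains of steady states to respect positivity constraints. Predictors were combined with sampling by Karafyllis and Krstic (2012).

This paper proves finite-time stabilization of the delayed nonlinear axon model, without the condition $a\le D/(4\bar l)$, from every initial condition whose solution survives the delay. A second law also preserves positivity of the concentration whenever it is not already lost during the delay. The main new step is a braking maneuver that stops a short retracting axon without making the concentration negative. The price is that our laws are nonlinear and sampled, and that their amplitude may be large.

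Section 2 describes the model, Section 3 constructs the control laws, and Section 4 states and proves the results. Section 5 concludes.

## 2. Modeling and Problem Statement

### 2.1 Axon Growth Model

Let $c(x,t)$ be the tubulin concentration on $0<x<l(t)$, let $c_c(t)$ be the concentration in the cone, and let $q_s(t)$ be the commanded flux. The model is

$$c_t=Dc_{xx}-ac_x-gc,\tag{1}$$
$$c_x(0,t)=-q(t),\qquad q(t)=q_s(t-D_e),\tag{2}$$
$$c(l(t),t)=c_c(t),\tag{3}$$
$$l_c\dot c_c(t)=F(c_c(t))-Dc_x(l(t),t),\tag{4}$$
$$\dot l(t)=r_g(c_c(t)-c_\infty),\tag{5}$$

where

$$F(b)=(a-gl_c)b-(r_gb+\tilde r_gl_c)(b-c_\infty).\tag{6}$$

The constants $D,g,l_c,r_g,\tilde r_g,c_\infty,D_e$ are positive and $a$ is real. No relation among them is assumed. We will often use that $F(0)>0$, and that $\dot l\ge -V$ whenever $c_c\ge0$, where $V=r_gc_\infty$.

### 2.2 Problem Statement

Given $l_s>0$, we seek a feedback that brings the plant to rest at length $l_s$ in finite time and makes this rest state stable. The length must stay positive. In a second version of the problem, the concentration must stay positive as well.

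### 2.3 Steady-State Solution

Let $\phi$ solve

$$D\phi''+a\phi'=g\phi,\qquad \phi(0)=c_\infty,\qquad D\phi'(0)=(gl_c-a)c_\infty .\tag{7}$$

An axon at rest with length $l$ has profile $\phi(l-x)$ and input $\phi'(l)$. The target is $c_{\rm eq}(x)=\phi(l_s-x)$, with input $q^*=\phi'(l_s)$.

The function $\phi$ is positive on $[0,\infty)$. Indeed, $j=D\phi'+a\phi$ satisfies $j(0)>0$ and $j'=g\phi$. At a first zero of $\phi$ we would have both $j>0$ and $j=D\phi'\le0$.

### 2.4 Reference Error and Admissible Initial Conditions

Put $p(\xi,t)=c(l(t)\xi,t)$ for $0\le\xi\le1$. The plant state is $S=(p,l)$, with $|S|=\|p\|_{H^1}+|l|$, and $S^*$ denotes the target state. For $R\ge1$ and an interval $I$, define

$$\mathcal B_R=\{S:\ \|p\|_{H^1}\le R,\ 1/R\le l\le R\},\qquad \|q\|_I=\max_I|q|+\|\dot q\|_{L^2(I)}.$$

A *solution* on $[0,T]$ has $p\in H^1(0,T;L^2)\cap L^2(0,T;H^2)$, $c_c\in H^1(0,T)$ and $l>0$, and satisfies the equations almost everywhere. In particular, $S$ is continuous in time.

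We use the error measure of Demir et al. (2022b),

$$Z(t)=\|c-c_{\rm eq}\|_{H^1(0,l(t))}^2+\|q_s-q^*\|_{H^1(t-D_e,t)}^2+(c_c-c_\infty)^2+(l-l_s)^2 .\tag{8}$$

Since $c_{\rm eq}$ is smooth, for $1/R\le l\le R$ we have, with constants depending on $R$,

$$\sqrt{Z(t)}\simeq |S(t)-S^*|+\|q_s-q^*\|_{[t-D_e,t]} .\tag{9}$$

An initial condition consists of $S(0)$ and a history $q_s\in H^1(-D_e,0)$. It determines the motion on $[0,D_e]$, whatever the controller does. We define:

- $\Omega$: the initial conditions whose solution exists on $[0,D_e]$;
- $\Omega^+$: those in $\Omega$ for which $c>0$ on $0\le x\le l(t)$, $0\le t\le D_e$.

Thus no controller yields a global solution outside $\Omega$, or a positive one outside $\Omega^+$.

Let $\Omega_R\subset\Omega$ be defined by $S(t)\in\mathcal B_R$ on $[0,D_e]$ and $\|q_s\|_{[-D_e,0]}\le R$. Let $\Omega_R^+\subset\Omega_R$ be defined by the further bound $c\ge1/R$ on $[0,D_e]$. Then $\Omega=\bigcup_R\Omega_R$ and $\Omega^+=\bigcup_R\Omega_R^+$.

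## 3. State Feedback Design

Fix a design parameter $h>0$. Fix also an integer $R_*$ larger than each of $|S^*|$, $1/l_s$, $|q^*|$ and $1/\min_{[0,l_s]}c_{\rm eq}$.

Given a state $P$ and an input value $q_0$, a *plan* is a smooth input $Q$ on some interval $[0,H]$ that has $Q(0)=q_0$ and $Q(H)=q^*$, and that steers the undelayed plant from $P$ to $S^*$. We construct two plans here and justify them in Section 4.

### 3.1 Parametrization by the Axon Length

A prescribed length $\ell(t)$ determines $c$ and $c_x$ at the tip through (3)–(5). Set $\alpha=a/(2D)$, $\gamma=g+a^2/(4D)$, $\Lambda=(\partial_t+\gamma)/D$, and

$$b_\ell=c_\infty+\frac{\dot\ell}{r_g},\qquad f_0=e^{-\alpha\ell}b_\ell,\qquad f_1=e^{-\alpha\ell}\Big(\frac{F(b_\ell)-l_c\dot b_\ell+\dot\ell\, b_\ell}{D}-\alpha b_\ell\Big).\tag{10}$$

The corresponding concentration is

$$\Gamma[\ell](x,t)=e^{\alpha x}\sum_{n\ge0}\Lambda^n\Big[\frac{(x-\ell)^{2n}}{(2n)!}f_0+\frac{(x-\ell)^{2n+1}}{(2n+1)!}f_1\Big],\tag{11}$$

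where $\Lambda$ acts at fixed $x$.

We fix a nonincreasing smooth function $\chi$, equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[3/4,\infty)$, such that for some $K_\chi$,

$$|\chi^{(k)}|\le K_\chi^{k+1}(k!)^{3/2},\qquad k\ge0 .\tag{12}$$

The standard choice takes $-\chi'$ proportional to $\exp\big(-[(s-\frac14)(\frac34-s)]^{-2}\big)$ on $(\frac14,\frac34)$.

### 3.2 Direct Plan

Let $R\ge R_*$ be the least integer with $P\in\mathcal B_R$ and $|q_0|\le R$. Let $\theta=\min\{\theta_R,h\}$, where $\theta_R$ is the existence time in Lemma 1. Let $(c^0,l^0)$ be the solution that starts at $P$ with the constant input $q_0$. Define

$$\ell(t)=l_s+\chi(t/\theta)\,(l^0(t)-l_s),\tag{13}$$

with $\ell=l_s$ for $t\ge\theta$. The direct plan has duration $H=h$ and is

$$Q(t)=\begin{cases}q_0,&0\le t\le\theta/4,\\ -\partial_x\Gamma[\ell](0,t),&\theta/4\le t\le h.\end{cases}\tag{14}$$

### 3.3 Positive Plan

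Suppose that the profile $p$ of $P$ is positive. Let $R^+\ge R_*$ be the least integer with $P\in\mathcal B_{R^+}$, $|q_0|\le R^+$ and $p\ge1/R^+$. The positive plan has four phases. Its parameters $\tau_1,L,\delta,T_g$ depend on the data only through $R^+$ and are fixed in Lemma 5.

1. *Hold.* Apply $q_0$ on $[0,\tau_1]$.

2. *Retract.* Inside the controller, solve (1), (3)–(5) on the larger interval $-L<x<\hat l(t)$, with the absorbing condition $\hat c(-L,t)=0$. Start from
$$\hat l(\tau_1)=l^0(\tau_1),\qquad \hat c(x,\tau_1)=\min\{1,\,2(x+L)/L\}\,\Gamma[l^0](x,\tau_1).\tag{15}$$
Apply $-\hat c_x(0,t)$ until the first time $\tau_2$ at which $\hat l=2V\delta$.

3. *Brake.* On $[\tau_2,\tau_3]$, where $\tau_3=\tau_2+\delta$, apply $-\partial_x\Gamma[\ell](0,t)$ with
$$\ell(t)=2V\delta+\int_{\tau_2}^t\chi\Big(\frac{s-\tau_2}{\delta}\Big)\dot{\hat l}(s)\,ds .\tag{16}$$

4. *Regrow.* Let $\ell_1=\ell(\tau_3)$. On $[\tau_3,\tau_3+T_g]$, apply $-\partial_x\Gamma[\ell](0,t)$ with
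$$\ell(t)=l_s+(\ell_1-l_s)\,\chi\big((t-\tau_3)/T_g\big).\tag{17}$$

### 3.4 Control Law

Let $t_0=0$. At time $t_k$, the controller measures $S(t_k)$. It solves (1)–(5) over the next $D_e$ time units with the stored inputs, and obtains the prediction $P_k$ of $S(t_k+D_e)$. It then computes a plan $Q_k$ for $(P_k,q_s(t_k))$, of duration $H_k$, and sets

$$q_s(t_k+t)=Q_k(t)\quad(0\le t\le H_k),\qquad t_{k+1}=t_k+H_k .\tag{18}$$

**Law I** always uses the direct plan, so it samples with period $h$.

**Law II** uses the direct plan if that plan keeps $c\ge1/(2R^+)$, and the positive plan otherwise.

## 4. Stability Analysis

Throughout, $C$ denotes positive constants that depend only on the plant parameters, $l_s$, $h$ and $R$, unless stated otherwise. The main results are as follows.

**Theorem 1.** *For every initial condition in $\Omega$, the plant (1)–(5) with Law I has a unique solution on $[0,\infty)$, and $Z(t)=0$ for $t\ge D_e+h$. For every $R$ there is $C$ such that all initial conditions in $\Omega_R$ satisfy*

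$$Z(t)\le CZ(0),\qquad t\ge0 .\tag{19}$$

**Theorem 2.** *For every $R$ there are $C$ and $T$ such that, for all initial conditions in $\Omega_R^+$, the plant with Law II has a unique solution on $[0,\infty)$. This solution satisfies (19), the bounds $c\ge1/C$ and $l\ge1/C$, and $Z(t)=0$ for $t\ge T$. If $Z(0)$ is small enough, one can take $T=D_e+h$.*

In both theorems, with $T=D_e+h$ in the first, it follows that

$$Z(t)\le Ce^{\kappa T}Z(0)e^{-\kappa t}\qquad\text{for every }\kappa>0 .\tag{20}$$

This is the estimate of Demir et al. (2022b), now with any rate, without their restriction on $a$, and without smallness of $Z(0)$.

**Theorem 3.** *Suppose that the state measured at each $t_k$ is within $\varepsilon$ of $S(t_k)$, and that the flux is $q(t)=q_s(t-D_e)+d(t)$, where $\|d\|_{[t,t+1]}\le\varepsilon$ for all $t\ge0$. Use Law I on $\Omega_R$ or Law II on $\Omega_R^+$. There are $\varepsilon_R>0$ and $C$ such that, for $\varepsilon\le\varepsilon_R$, the solution is global, $t_1\le C$, and*

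$$Z(t)\le C(Z(0)+\varepsilon^2)\quad(t\ge0),\qquad Z(t)\le C\varepsilon^2\quad(t\ge t_1+D_e).$$

*Under Law II, also $c\ge1/C$.*

**Proposition 1.**

*(a) For large $R$, the set $\Omega_R^+$ contains a neighborhood of the target.*

*(b) The set $\Omega^+$ contains every initial condition with $c(\cdot,0)>0$, $q_s\ge0$ on $[-D_e,0]$ and $l(0)>VD_e$.*

*(c) Some initial conditions with $c(\cdot,0)>0$ lie outside $\Omega$.*

*(d) No controller achieves $Z(D_e)=0$ on a neighborhood of the target. A controller that keeps $c\ge0$ needs time at least $(l(0)-l_s)/V$.*

Hence the time in Theorem 1 cannot be lowered to $D_e$, and the time in Theorem 2 must depend on $R$.

*Remark.* The error system in Demir et al. (2022b) omits the term $-(D/l_c)(c_{\rm eq}'(l)-c_{\rm eq}'(l_s))$ from the equation for $c_c$. The term is present in Demir et al. (2024b). Omitting it amounts to adding $D(c_{\rm eq}'(l)-c_{\rm eq}'(l_s))$ to $F$. The proof of Theorem 1 uses only that $F$ is an entire function of $(c_c,l)$ and that the target is an equilibrium. Theorem 1 therefore holds for that system too.

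### 4.1 Well-Posedness and Analyticity of the Length

**Lemma 1.** *Consider (1), (3)–(5) with either the input condition $c_x(0,t)=-q(t)$ or the absorbing condition $c(0,t)=0$. In the latter case, assume $c(0,0)=0$ and read $q=0$ below. For each $R$ there is $\theta_R>0$ with the following properties.*

*(i) If $S(0)\in\mathcal B_R$ and $\|q\|_{[0,\theta_R]}\le R$, there is a unique solution on $[0,\theta_R]$. It satisfies $l\ge1/(2R)$, $|S(t)|\le C$ and $\|p(t)-p(0)\|_{L^\infty}\le Ct^{1/4}$. Two such solutions satisfy $|S_1(t)-S_2(t)|\le C\Delta$, where $\Delta=|S_1(0)-S_2(0)|+\|q_1-q_2\|$.*

*(ii) If the inputs in (i) are constant, then for $0<t\le\theta_R$ and $k\ge0$,*

$$|l^{(k)}(t)|\le Ck!\,(2/t)^k,\qquad |(l_1-l_2)^{(k)}(t)|\le Ck!\,(2/t)^k\Delta .\tag{21}$$

*(iii) Let a solution stay in $\mathcal B_R$ on $[0,T]$, with $\|q\|_{[0,T]}\le R$. Data at a sufficiently small distance $\Delta$ from its data give a solution on $[0,T]$ that stays within $C\Delta$ of it.*

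*(iv) If $|S(0)|\le R$, $\|q\|_{[0,T]}\le R$, and $|c_c|,l,1/l\le R$ on $[0,T)$, then $|S(t)|\le C$ there and the solution extends to $T$.*

*In (iii) and (iv), the constants also depend on an upper bound for $T$.*

*Proof.* Put $b=c_c$ and $v=r_g(b-c_\infty)$, and write

$$p=w+b\,e(\xi)+lq(1-\xi).$$

Here $e=1$ for the input condition and $e=\xi$ for the absorbing condition. Let $A=-\partial_\xi^2$, with $w(1)=0$ and, respectively, $w_\xi(0)=0$ or $w(0)=0$. The equations become

$$w_t+Dl^{-2}Aw=G,\qquad \dot b=G_b,\qquad \dot l=v,\tag{22}$$

where

$$G_b=\frac{F(b)-Dl^{-1}p_\xi(1)}{l_c},\qquad G=\frac{\xi v-a}{l}\,p_\xi-gp-G_be-(vq+l\dot q)(1-\xi).$$

Write $\|\cdot\|$ for the norm of $L^2(0,1)$. The operator $A$ is self-adjoint and positive, $\|A^{1/2}w\|=\|w_\xi\|$, and

$$|w_\xi(1)|^2\le C\|w_\xi\|\,\|Aw\| .\tag{23}$$

If $\operatorname{Re}\mu\ge\mu_0>0$, the equation $w_t+\mu Aw=f$ is solved by eigenfunction expansion. Multiplication by $A\bar w$ gives

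$$\max_{[0,\theta]}\|w_\xi\|^2+\mu_0\int_0^\theta\|Aw\|^2\le2\|w_\xi(0)\|^2+\frac2{\mu_0}\int_0^\theta\|f\|^2 .\tag{24}$$

Applied to differences, (24) shows that the solution is holomorphic and Lipschitz in $\mu$.

Now multiply the vector field in (22) by a complex number $\lambda$ with $|\lambda-1|<1/2$. If $q$ is not constant, take only $\lambda=1$. We work with complex pairs

$$w\in C([0,\theta];\operatorname{dom}A^{1/2})\cap L^2(0,\theta;\operatorname{dom}A),\qquad b\in C([0,\theta]),$$

in the natural norm. Given such a pair, define $l=l(0)+\lambda\int_0^tv$. Map $(w,b)$ to the solution $(\tilde w,\tilde b)$, with the given initial values, of

$$\tilde w_t+\lambda Dl(0)^{-2}A\tilde w=\lambda\big[D(l(0)^{-2}-l^{-2})Aw+G\big],\qquad \dot{\tilde b}=\lambda G_b .$$

On a ball of radius $M$, the function $l-l(0)$ and its Lipschitz constant with respect to $b$ are $O(\theta)$. In particular, $|l-l(0)|\le1/(2R)$ for small $\theta$. By (23), the map $w\mapsto w_\xi(1,\cdot)\in L^2(0,\theta)$ has norm $O(\theta^{1/4})$. The term $l\dot q$ is bounded in $L^2(0,\theta)$ by $2R^2$, with Lipschitz constant $O(\theta)$. All remaining terms are bounded and Lipschitz uniformly in time, so they gain a factor $\theta^{1/2}$.

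By (24), the image therefore has norm at most $C+C_M\theta^{1/4}$, and the map has Lipschitz constant at most $C_M\theta^{1/4}$. Here $C$ does not depend on $M$. Take $M=2C$ and then $\theta$ small. The map is then a contraction, uniformly in $\lambda$ and in the data. It is Lipschitz in the data and holomorphic in $(\lambda,w,b)$. Its fixed point is thus Lipschitz in the data and holomorphic in $\lambda$. Any two solutions lie in a common ball, so the same estimate on shorter intervals gives uniqueness.

The equation bounds $p_t$ in $L^2(0,\theta;L^2)$, whence $\|p(t)-p(0)\|\le Ct^{1/2}$. Agmon's inequality completes (i). We take $\theta_R=\theta/2$, extending $q$ by a constant where necessary.

For (ii), let $l^\lambda$ be the length of the fixed point. For real $\lambda$ and $t\le\theta_R$, uniqueness gives $l^\lambda(t)=l(\lambda t)$. Hence $t^kl^{(k)}(t)=\partial_\lambda^kl^\lambda(t)|_{\lambda=1}$. Cauchy's inequalities on the disc $|\lambda-1|<1/2$ give (21).

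Statement (iii) follows by applying (i), with $2R$ in place of $R$, at most $1+T/\theta_{2R}$ times.

Under the hypotheses of (iv), we have $\|G\|\le C(1+|\dot q|+\|w_\xi\|+|w_\xi(1)|)$. Multiply (22) by $Aw$, and use (23) and Young's inequality, to get

$$\tfrac{d}{dt}\|w_\xi\|^2\le C(1+\dot q^2+\|w_\xi\|^2).$$

Gronwall's inequality bounds $S$, and (i) extends the solution. ∎

**Lemma 2.** *Let $c$ be a solution as in Lemma 1. Let $\underline c$ be smooth, with $\underline c\le c$ initially, and suppose that*

$$\underline c_t\le D\underline c_{xx}-a\underline c_x-g\underline c\quad(0<x<l),\qquad l_c(\underline c_t+\dot l\,\underline c_x)\le F(\underline c)-D\underline c_x\quad(x=l).$$

*At $x=0$, suppose that $\underline c_x\ge-q$ for the input condition, or $\underline c\le0$ for the absorbing condition. Then $\underline c\le c$ as long as the solution exists.*

*Proof.* Let $n=(\underline c-c)^+$. Subtract the equations, multiply by $n$, and integrate by parts. The flux terms at the tip cancel, and the term at $x=0$ is nonpositive. Hence

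$$\frac12\frac d{dt}\Big(\int_0^ln^2+l_cn(l)^2\Big)\le-D\int_0^l n_x^2-a\int_0^l nn_x+\frac{\dot l}2n(l)^2+n(l)\big(F(\underline c(l))-F(c_c)\big).$$

On a compact time interval, the right side is at most a constant times $\int n^2+n(l)^2$. Gronwall's inequality gives $n=0$. ∎

### 4.2 Convergence of the Series

For a compact interval $I$ and $\varrho>0$, define

$$\|f\|_\varrho=\sum_{k\ge0}\frac{\varrho^k}{(k!)^{3/2}}\max_I|f^{(k)}|,\qquad [\ell]_\varrho=\|\ell\|_\varrho+\|\dot\ell\|_\varrho+\|\ddot\ell\|_\varrho .$$

Since $\binom kj\le\binom kj^{3/2}$, the Leibniz rule shows that $\|\cdot\|_\varrho$ is a Banach algebra norm. A bound of the form (12) or (21), the latter away from $t=0$, controls $[\cdot]_\varrho$ for small $\varrho$. The binomial formula gives

$$|\partial_t^j\Lambda^nf|\le((n+j)!)^{3/2}\varrho^{-j}\Big(\frac{\gamma+1/\varrho}{D}\Big)^n\|f\|_\varrho .\tag{25}$$

**Lemma 3.** *Let $[\ell]_\varrho\le M$ on $I$.*

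*(i) The function $\Gamma[\ell]$ is smooth, solves (1) on $\mathbb R\times I$, and satisfies (3)–(5) with $l=\ell$ and $c_c=b_\ell$.*

*(ii) On $[-M,M]\times I$, the derivatives of $\Gamma[\ell]$ of order at most two are bounded by a constant $K$. For two such paths, those of $\Gamma[\ell_1]-\Gamma[\ell_2]$ are bounded by $K[\ell_1-\ell_2]_\varrho$. The constant depends on $\varrho$ and $M$, but not on $I$.*

*(iii) If $\ell>0$, every solution of (1), (3)–(5) on $I$ with length $\ell$ equals $\Gamma[\ell]$ on $0\le x\le\ell(t)$.*

*Proof.* By the algebra property, $f_0$ and $f_1$ are bounded and Lipschitz functions of $\ell$ when $[\ell]_\varrho\le M$. Moreover,

$$\|(x-\ell)^m\|_\varrho\le(|x|+M)^m,\qquad \|(x-\ell_1)^m-(x-\ell_2)^m\|_\varrho\le m(|x|+M)^{m-1}\|\ell_1-\ell_2\|_\varrho .$$

For all $i,j$ and $B$, the series $\sum_{n\ge i}B^n((n+j)!)^{3/2}/(2n-i)!$ converges. By (25), the series (11) and all its derivatives therefore converge locally uniformly, and (ii) holds.

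Let $u=e^{-\alpha x}\Gamma[\ell]$. Termwise differentiation gives $u_{xx}=\Lambda u$, which is equivalent to (1). At $x=\ell(t)$, the expression $\Lambda^n[(x-\ell)^mf]$ vanishes if $m>n$. Hence $u=f_0$ and $u_x=f_1-\dot\ell f_0/D$ there. By (10), these identities are (3)–(5).

For (iii), the difference of the two solutions vanishes at the tip together with its $x$-derivative. Its extension by zero thus solves (1) in the sense of distributions on $x>0$. Solutions of (1), like those of the heat equation, are smooth and real analytic in $x$. The difference is therefore zero. ∎

In particular, $\Gamma[\ell](x,t)=\phi(\ell-x)$ on $0\le x\le\ell$ whenever $\ell$ is constant and positive on a time interval.

### 4.3 Proof of Finite-Time Stability

**Lemma 4.** *Let $R\ge R_*$ be an integer, $P\in\mathcal B_R$ and $|q_0|\le R$. Then (14) is a plan. Its trajectory satisfies $l\ge1/(2R)$ and*

$$\max_{[0,h]}|S(t)-S^*|+\|Q-q^*\|_{[0,h]}\le C\big(|P-S^*|+|q_0-q^*|\big).\tag{26}$$

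*Proof.* There are finitely many integers between $R_*$ and $R$, so we may assume that $R$ is the one selected in Section 3.2. Put $\Delta=|P-S^*|+|q_0-q^*|$.

Apply (21) to $l^0$ and to the target equilibrium. Together with (12) and the algebra property, this gives a $\varrho>0$, independent of the data, such that

$$[\ell-l_s]_\varrho\le C\Delta\qquad\text{on }[\theta/8,h].$$

On $[\theta/8,\theta/4]$ we have $\ell=l^0$, so $\Gamma[\ell]=c^0$ by Lemma 3(iii). The two expressions in (14) thus agree on this interval, and $Q$ is smooth.

The function equal to $c^0$ before $\theta/4$ and to $\Gamma[\ell]$ afterwards solves the plant with input $Q$. By Lemma 1, it is the only solution. Its length is a convex combination of $l^0$ and $l_s$, so it is at least $1/(2R)$. For $t\ge3\theta/4$ we have $\ell=l_s$, and hence $S=S^*$ and $Q=q^*$.

Estimate (26) follows from Lemma 1(i) on $[0,\theta/4]$, and from Lemma 3(ii) with $\ell_2=l_s$ on $[\theta/4,h]$. ∎

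*Proof of Theorem 1.* Let the initial condition lie in $\Omega_R$, where we may take $R\ge R_*$ to be an integer. By uniqueness, the prediction is exact, so $P_0=S(D_e)$.

On $[D_e,D_e+h]$ the plant receives $Q_0$. Lemma 4 gives $S(D_e+h)=S^*$ and $q_s(h)=q^*$. Hence $P_1=S^*$, and by (26) this plan and all later ones equal $q^*$. The solution is therefore global, and $Z(t)=0$ for $t\ge D_e+h$.

On $[0,D_e]$ we have

$$|S(t)-S^*|\le C\sqrt{Z(0)} .\tag{27}$$

For small $Z(0)$, this is Lemma 1(iii) applied at the target. Otherwise it holds because $S(t)\in\mathcal B_R$. Combining (27), (26) and (9) gives (19). ∎

### 4.4 Guaranteeing Positivity for All Time

**Lemma 5.** *Let $R\ge R_*$. There are $\tau_1,L,\delta,T_g>0$ such that, for all $P\in\mathcal B_R$ with $p\ge1/R$ and all $|q_0|\le R$, the four phases of Section 3.3 define a plan. It satisfies*

$$h\le H\le C,\qquad \|Q\|_{[0,H]}\le C,\qquad S(t)\in\mathcal B_C,\qquad c\ge1/C .$$

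*Proof.* Until $\delta$ is fixed, no constant depends on it.

*Hold.* By Lemma 1(i), we can choose $\tau_1\le\theta_R$ so that $c^0\ge1/(2R)$ on $[0,\tau_1]$. Also $l^0\ge1/(2R)$ there. By (21) and Lemma 3, on $[\tau_1/2,\tau_1]$ the function $\Gamma[l^0]$ extends $c^0$ and has bounded derivatives for $-1\le x\le l^0$. We can therefore choose $L\le1$ so that $\Gamma[l^0](x,\tau_1)\ge1/(4R)$ on $[-L,0]$.

*Retract.* The equations are invariant under translation in $x$. Lemmas 1 and 2 thus apply to $\hat c$, on an interval of length $\hat l+L$. Let $[\tau_1,t_*)$ be the maximal interval on which $\hat c$ exists and $\hat l>0$.

Since $F(0)>0$, Lemma 2 with $\underline c=0$ gives $\hat c\ge0$. Consequently $\hat c_x(-L,t)\ge0$ and $\dot{\hat l}\ge-V$. Consider

$$N=\int_{-L}^{\hat l}\hat c\,dx+l_c\hat c_c+\frac{l_c(\tilde r_g+g)}{r_g}(\hat l+L).$$

Equations (1) and (3)–(6) give

$$\dot N=-D\hat c_x(-L,t)-g\int_{-L}^{\hat l}\hat c\,dx-gl_cc_\infty\le-gl_cc_\infty .$$

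All three terms of $N$ are nonnegative, and $N(\tau_1)\le C$. Hence $t_*$, $\hat c_c$ and $\hat l$ are at most $C$. Since $\hat l+L\ge L$, Lemma 1(iv) bounds $\hat c$ in $H^1$ and extends it to $t_*$. By maximality, $\hat l(t_*)=0$.

Applying (21) from a fixed short time before $t$, we obtain

$$|\hat l^{(k)}(t)|\le C^{k+1}k!\qquad\text{for }\ \tau_1+\frac1{4RV}\le t\le t_* .\tag{28}$$

Next let $z=x+L$, $\omega=g+a^2/(2D)$ and $\underline c=\eta e^{-\omega(t-\tau_1)}z^2$. Then

$$\underline c_t-D\underline c_{xx}+a\underline c_x+g\underline c=-\frac{\eta}{2D}\,e^{-\omega(t-\tau_1)}(az-2D)^2\le0 .$$

For small $\eta$, the function $\underline c$ lies below the initial profile (15). It also satisfies the tip inequality of Lemma 2, because $F(0)>0$ and $\hat l,\dot{\hat l}$ are bounded. Lemma 2 gives a constant $m\in(0,c_\infty]$, independent of the data, such that

$$\hat c(x,t)\ge m\qquad\text{for }0\le x\le\hat l(t),\quad \tau_1\le t\le t_* .\tag{29}$$

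*Brake.* Let $\delta\le\min\{1,1/(8RV)\}$. The time $\tau_2$ exists because $\hat l(t_*)=0$. Since $\hat l(\tau_1)\ge1/(2R)$ and $\dot{\hat l}\ge-V$, we have $\tau_2\ge\tau_1+1/(4RV)$ and $\hat l\ge V\delta$ on $I=[\tau_2,\tau_3]$. So (28) and (29) hold on $I$.

Write $\chi_\delta(t)=\chi((t-\tau_2)/\delta)$. The path (16) satisfies

$$V\delta\le\ell\le C\delta,\qquad b_\ell=\chi_\delta\hat c_c+(1-\chi_\delta)c_\infty\ge m .$$

Because $\tau_2$ is a first hitting time, $\dot{\hat l}(\tau_2)\le0$. By (28), $\dot{\hat l}\le C\delta$ on $I$. Since $-C/\delta\le\dot\chi_\delta\le0$, we get the one-sided bound

$$\ddot\ell=\dot\chi_\delta\,\dot{\hat l}+\chi_\delta\,\ddot{\hat l}\ge-C .\tag{30}$$

Take $\varrho=\varrho_0\delta$, with $\varrho_0>0$ small and independent of $\delta$. By (12) and (28),

$$\|\dot\ell\|_\varrho\le C,\qquad \|\ddot\ell\|_\varrho\le C/\delta,\qquad \|\ell\|_\varrho\le\max_I\ell+\varrho\|\dot\ell\|_\varrho\le C\delta .$$

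Hence $\|f_0\|_\varrho\le C$ and $\|f_1\|_\varrho\le C/\delta$. Also $\|x-\ell\|_\varrho\le C\delta$ for $0\le x\le\max_I\ell$. By (25), the $n$th term of (11) is bounded in absolute value by

$$C\,(n!)^{3/2}\Big(\frac C\delta\Big)^n\frac{(C\delta)^{2n}}{(2n)!} .$$

The terms with $n\ge1$ therefore sum to $O(\delta)$. By (10), the term with $n=0$ equals

$$e^{\alpha(x-\ell)}\Big[b_\ell+\frac{l_c}{r_gD}(\ell-x)\ddot\ell+O(\delta)\Big].$$

The middle term in the bracket need not be small, but (30) bounds it below by $-C\delta$ for $0\le x\le\ell$. Thus $\Gamma[\ell]\ge m-C\delta$ on the whole axon. Fix $\delta$ so that $C\delta\le m/2$.

On the first quarter of $I$ we have $\ell=\hat l$, so $\Gamma[\ell]=\hat c$ by Lemma 3(iii). On the last quarter, $\ell=\ell_1$ is constant and the axon is at rest.

*Regrow.* Let $T_g\ge\max\{1,h\}$, and let $\ell$ be given by (17). By (12), there is a fixed $\varrho>0$ such that $[\ell-\ell(t)]_\varrho\le C/T_g$ on every interval $[t,t+1]$. Lemma 3(ii) gives

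$$|\Gamma[\ell](x,t)-\phi(\ell(t)-x)|\le C/T_g,\qquad 0\le x\le\ell(t).$$

The function $\phi$ has a positive minimum on each bounded subinterval of $[0,\infty)$, and $\ell\le C$. So $\Gamma[\ell]\ge1/C$ once $T_g$ is fixed large enough. This phase starts at rest at length $\ell_1$ and ends at rest at length $l_s$.

*Regularity of the input.* Consider the function equal to $\Gamma[l^0]$ before $\tau_1$ and to $\hat c$ afterwards. By (15), it is a bounded solution of (1) on

$$|x|<\min\{L/2,V\delta\},\qquad \tau_1/2<t<\tau_3 .$$

Interior estimates for the heat equation show that its flux at $x=0$ is smooth across $\tau_1$. They also bound this flux and its time derivative on $[\tau_1,\tau_2+\delta/4]$. The later junctions are smooth because the adjacent formulas agree on an interval, and Lemma 3(ii) bounds the input and the state in the last two phases.

The concatenated function solves the plant with input $Q$, and it is the only solution by Lemma 1. ∎

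*Proof of Theorem 2.* By (26) and the choice of $R_*$, there is a neighborhood $\mathcal N$ of $(S^*,q^*)$ in which $R^+=R_*$ and the direct plan keeps $c\ge1/(2R_*)$. In $\mathcal N$, Law II selects the direct plan.

Let the initial condition lie in $\Omega_R^+$, with $R\ge R_*$ an integer. Then $P_0=S(D_e)$ and $R^+\le R$, so only finitely many sets of constants occur. Whichever plan is selected, it keeps $c$ and $l$ above $1/C$ and ends at the target after a time $H_0\le C$. All later plans equal $q^*$. Hence $Z(t)=0$ for $t\ge D_e+H_0$.

If the direct plan is selected, (19) follows as in Theorem 1. By (27), this is the case when $Z(0)$ is small, and then $H_0=h$.

If the positive plan is selected, then $(P_0,q_s(0))\notin\mathcal N$, and (27) gives $Z(0)\ge1/C$. Lemma 5 gives $Z(t)\le C$, so (19) holds again. ∎

### 4.5 Proof of Robustness

*Proof of Theorem 3.* By Lemma 1(iii), for small $\varepsilon$ the measured initial condition lies in $\Omega_{2R}$, or in $\Omega_{2R}^+$ for Law II. Theorem 1 or 2 applies to the undisturbed motion from this initial condition. That motion reaches $S^*$ at time $t_1+D_e$, with $t_1\le C$.

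By Lemma 1(iii) again, the true solution stays within $C_0\varepsilon$ of this motion on $[0,t_1+D_e]$. This proves the claims for the state on that interval.

Choose $R'$ so that, up to time $t_1+D_e$, the true state lies in $\mathcal B_{R'}$ and the true input has norm at most $R'$ on every window of length $D_e$. Enlarge $R'$ so that these bounds persist if the state and input later stay in a fixed small neighborhood of the target.

Suppose, for some $k\ge1$, that the solution exists with these bounds up to $t_k+D_e$, and that

$$|S(t_k+D_e)-S^*|\le K\varepsilon .\tag{31}$$

Lemma 1(iii) on $[t_k,t_k+D_e]$ shows that $P_k$ is defined and that $|P_k-S(t_k+D_e)|\le C_1\varepsilon$. The constant $C_1$ does not depend on $K$ or $k$.

Every plan ends at $q^*$, so $q_s(t_k)=q^*$. For small $\varepsilon$, therefore, $(P_k,q_s(t_k))\in\mathcal N$ and the direct plan is used. By (26), its input and trajectory stay within $C(K+C_1)\varepsilon$ of the target.

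Apply Lemma 1(iii) along this trajectory. On $[t_k+D_e,t_{k+1}+D_e]$, the true solution stays within $C_2(C_1+1)\varepsilon$ of it, where $C_2$ does not depend on $K$ or $k$. The planned trajectory ends exactly at $S^*$. With $K=\max\{C_0,C_2(C_1+1)\}$ and $\varepsilon_R$ small, the induction closes.

It follows that the state after $t_1+D_e$, and the command after $t_1$, are within $C\varepsilon$ of the target. By (9), both estimates hold. Under Law II, the true concentration stays uniformly within $C\varepsilon$ of one that is at least $1/C$, which gives the last claim. ∎

### 4.6 Size of the Domains and Lower Bounds on the Time

*Proof of Proposition 1.* Part (a) is Lemma 1(iii) applied at the target.

For (b), apply Lemma 2 with $\underline c=\eta e^{-gt}$ and $\eta>0$ small. As long as the solution exists in $[0,D_e]$, this gives $c\ge\eta e^{-gt}$, and hence $l\ge l(0)-VD_e>0$. The energy $E=\int_0^lc^2+l_cc_c^2$ satisfies

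$$\tfrac12\dot E=-D\int_0^l c_x^2-a\int_0^l cc_x-g\int_0^l c^2+Dq\,c(0,t)+\tfrac12\dot l\,c_c^2+c_cF(c_c).$$

The last two terms form a cubic in $c_c$ with leading coefficient $-r_g/2$. This cubic is bounded above for $c_c\ge0$. Since $l$ is bounded below, Agmon's and Young's inequalities bound $\dot E$ by a constant times $1+q^2+E$. So $c_c$ and $l$ stay bounded, and Lemma 1(iv) continues the solution to $D_e$.

For (c), take $\ell(t)=l_0-Vt/2$ with $0<l_0<VD_e/2$. Use $\Gamma[\ell](\cdot,0)$ as the initial profile and $q_s(t-D_e)=-\partial_x\Gamma[\ell](0,t)$ as the history. The tip concentration is $c_\infty/2$, so by Lemma 3(ii) the profile is positive for small $l_0$. The solution is $\Gamma[\ell]$, and its length reaches zero before $D_e$.

For (d), start at rest with a length $l\ne l_s$ close to $l_s$ and with the constant history $\phi'(l)$. The length at time $D_e$ is still $l$ under every control. The second claim follows from $\dot l\ge-V$. ∎

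## 5. Conclusion

With full-state measurement and an unconstrained input, a known constant delay obstructs the stabilization of the axon model only through what happens before the control arrives. If the solution survives that interval, sampled-data feedback brings it to the target in any prescribed additional time. If the concentration also stays positive during that interval, the target can be reached in finite time without losing positivity.

The positive plan may shorten the axon almost completely, which is undesirable in therapy. We have not determined how much retraction is necessary. Continuous time-invariant laws on the same domains, output feedback, and bounded inputs are further open directions.
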